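# Two-sided error estimates for neural network operators with Gaussian activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact order of the uniform error of Cardaliaguet-Euvrard operators with a Gaussian activation function. For every bounded continuous function, all sufficiently fine grids and every width of the Gaussian, the error of the full series is equivalent to the second modulus of smoothness plus an explicit saturation term. Corresponding upper and lower bounds are proved for the finite network. In several variables the modulus is replaced by the error of the Gauss-Weierstrass integral, and the constants do not depend on the dimension. The comparison inequalities behind this result have asymptotically best constants. In one variable we also obtain an equivalence valid on every grid.

**AMS subject classifications:** 41A17, 41A25, 41A27, 41A40

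**Key words:** neural network, Gaussian function, Favard operator, strong converse inequality, modulus of smoothness

## 1. Introduction

A feed-forward neural network with one hidden layer computes a finite sum

$$\sum_j c_j\phi(A_jx+b_j),\qquad x\in\mathbb R^s,$$

where $\phi$ is the activation function. Such sums are dense among the continuous functions on a compact set, both for sigmoidal [9] and for Gaussian activation [14]. To obtain rates, one looks for networks whose coefficients are given explicitly by the target function. Cardaliaguet and Euvrard [7] introduced such operators for bell-shaped activation functions, and Anastassiou [3] estimated their error when the activation function has compact support.

Let $C(\mathbb R^s)$ be the space of bounded continuous real functions. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_J$ for the supremum over $J$, and $\omega,\omega_2$ for the first and second moduli of smoothness. Put

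$$g_d(x)=(\sqrt\pi d)^{-s}e^{-|x|^2/d^2},\qquad d>0.$$

For $s=1$ and $0<\alpha<1$, Chen and Cao [8] studied the networks

$$G^1_{n,d}f(x)=\sum_{|k|\le n^2+n^\alpha}\frac{f(k/n)}{n^\alpha}\,g_d\Big(\frac{nx-k}{n^\alpha}\Big).\tag{1}$$

Their main theorem states that, for $n^\alpha>2$,

$$\|G^1_{n,d}f-f\|_{[-n,n]}\le\omega(f;n^{\alpha-1})\Big(1+\frac1{\sqrt\pi dn^\alpha}\Big)+6\|f\|_{[-n-1,n+1]}\Big(\frac1{\sqrt\pi dn^\alpha}+de^{-\frac1{4d^2}}\Big).\tag{2}$$

They also treated the untruncated series and a bivariate variant. For nonconstant $f$, no choice of $d$ and $\alpha$ makes the right side of (2) decay faster than $n^{-1/2}$.

The natural parameters are

$$\lambda=dn^\alpha,\qquad \sigma=\frac\lambda n,\qquad q=e^{-\pi^2\lambda^2},\qquad \varepsilon=\varepsilon(\lambda)=\sum_{k\in\mathbb Z^s\setminus\{0\}}q^{|k|^2}.$$

In these terms the untruncated operator, in any dimension, is

$$G_{n,\lambda}f(x)=\sum_{k\in\mathbb Z^s}f(k/n)\,g_\lambda(nx-k).\tag{3}$$

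It is known as the generalized Favard operator [11, 12], and it is the basic quasi-interpolant of Maz'ya and Schmidt [16]. For smooth $f$ they bound the error by $O(\sigma^2)$ plus a saturation error that is exponentially small in $\lambda^2$. See also [17] for compact intervals, [21] for constant functions and [1] for asymptotic expansions. Upper estimates by $\omega_2$ are available for general positive operators [19]. Thus upper bounds better than (2) follow from known methods, and the remaining question is whether they describe the true error of each function.

Saturation and inverse theorems for Favard operators and their variants were proved in [4, 5, 18]. They deduce smoothness from a rate that holds along a whole sequence of operators. Strong converse inequalities use only one or two errors. They are known for the Gauss-Weierstrass integral and other holomorphic semigroups [10]. For sampling series with a fixed kernel satisfying moment conditions, Acar and Draganov [2] proved a two-term inequality. For band-limited kernels one term suffices, by Stens's comparison of the series with the convolution integral [20, 6]; see Kolomoitsev [15] for recent results in Banach spaces. The Gaussian is not band-limited, the series (3) does not reproduce constants, and $\lambda$ may vary with $n$. We know of no earlier two-sided estimate in this setting.

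We prove that for every $f\in C(\mathbb R)$, all $n\ge n_0(f)$ and all $\lambda>0$,

$$c\big(\omega_2(f;\sigma)+\varepsilon\|f\|\big)\le\|G_{n,\lambda}f-f\|\le C\big(\omega_2(f;\sigma)+\varepsilon\|f\|\big),\tag{4}$$

with absolute constants. The threshold $n_0$ must depend on $f$, because $G_{n,\lambda}$ turns out to have nonzero fixed functions for every $\lambda\ge1$.

Section 2 compares (3) with the Gauss-Weierstrass integral, with sharp constants (Theorem 1). It then shows that every function suffers asymptotically the full saturation error $\varepsilon\|f\|$, which gives a dimension-free form of (4) (Theorem 2). Section 3 proves (4) and the bounds for the finite network (1) (Theorem 3), and removes the threshold by a modulus adapted to the fixed functions (Theorem 4). Section 4 finds the best rate attainable by tuning the width, with its exact constant.

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equivalence with such constants. The symbols $O$ and $o$ may depend on $s$ and on the fixed functions under consideration.

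## 2. Approximation on $\mathbb R^s$

Write

$$G=G_{n,\lambda},\qquad W^tf=g_{\sqrt t\,\sigma}*f,\qquad W=W^1,\qquad N=G-W.$$

The operators $W^t$ form a semigroup of contractions, and $W$ is the Gauss-Weierstrass integral. Poisson's summation formula gives

$$\sum_kg_\lambda(x-k)e^{2\pi i\zeta\cdot k}=\sum_{p\in\mathbb Z^s}q^{|\zeta+p|^2}e^{2\pi i(\zeta+p)\cdot x},\qquad\zeta\in\mathbb R^s.\tag{5}$$

Hence $\Theta_\lambda(x):=\sum_kg_\lambda(x-k)$ satisfies $|\Theta_\lambda-1|\le\varepsilon=\Theta_\lambda(0)-1$. In particular $\|G\|=1+\varepsilon$ and $\|N\|\le2+\varepsilon$. For fixed $s$ and $\lambda\to\infty$,

$$\varepsilon\sim2sq,\qquad \Theta_\lambda(\tfrac12,\dots,\tfrac12)-1\sim-\varepsilon.\tag{6}$$

Since $g_\lambda(v)=2^{s/2}e^{-|v|^2/(2\lambda^2)}g_{\sqrt2\lambda}(v)$, moments and tails are controlled by

$$\sum_kF(x-k)g_\lambda(x-k)\le2^{s/2}(1+\varepsilon)\sup_vF(v)e^{-|v|^2/(2\lambda^2)},\qquad F\ge0.\tag{7}$$

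For band-limited kernels, the comparison in [20, 6] rests on the identities $NW=NG=0$. We borrow this idea. The identities fail for the Gaussian, and the next lemma replaces them by bounds that do not involve the dimension.

**Lemma 1.** *Let $f\in C(\mathbb R^s)$.*

1) *For $t>0$ we have $|NW^tf|\le\varepsilon\big(\lambda\sqrt{t/(1+t)}\big)\,W^{1+t}|f|$ pointwise.*

2) *If $\varepsilon\le1/10$, then $|NGf|^2\le8\varepsilon\,G_{n,\sqrt2\lambda}(f^2)$ pointwise, and*

$$\|NG\|\le3\sqrt\varepsilon,\qquad \|NW^t\|\le\varepsilon\,(9/\varepsilon)^{\frac1{1+t}}\quad(t\ge1),\qquad \|WNW^t\|\le\varepsilon^{3/2}\quad(t\ge6).$$

**Proof.** By dilation we may take $n=1$. For $a,b>0$ and $r=\sqrt{a^2+b^2}$, completing the square gives

$$\sum_kg_a(x-k)g_b(k-y)-g_r(x-y)=g_r(x-y)\Big[\Theta_{ab/r}\Big(\frac{b^2x+a^2y}{r^2}\Big)-1\Big].\tag{8}$$

For $(a,b)=(\lambda,\sqrt t\lambda)$ this is the integral kernel of $NW^t$, which proves 1).

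For $(a,b)=(\sqrt2\lambda,\sqrt t\lambda)$ it is the kernel of $WNW^t$. If $t\ge6$, then $(ab/r)^2\ge3\lambda^2/2$, so

$$\|WNW^t\|\le\sum_{k\ne0}q^{3|k|^2/2}\le\varepsilon^{3/2}.$$

For the other bounds, let

$$T=\sum q^{(|k|^2+|l|^2+|j|^2)/2},$$

where the sum is over all nonzero triples $(k,l,j)\in(\mathbb Z^s)^3$ with $k+l+j\in2\mathbb Z^s$. Let $A$ and $B$ be the sums of $q^{\nu^2/2}$ over the even and the odd integers $\nu$. Then $1+T=(A^3+3AB^2)^s$. Writing a pair of integers of equal parity as $(\mu+\nu,\mu-\nu)$ shows that $(A^2+B^2)^s=(1+\varepsilon)^2$. Since $A\ge1$, we have $A^3+3AB^2\le(A^2+B^2)^3$. Therefore

$$T\le(1+\varepsilon)^6-1\le8\varepsilon.$$

For $a=b=\lambda$ and $y\in\mathbb Z^s$, (8) is the coefficient of $f(y)$ in $NGf(x)$. Expanding the square and using (5) with $\zeta=(k+l)/2$, we get

$$\sum_yg_{\sqrt2\lambda}(x-y)\Big[\Theta_{\lambda/\sqrt2}\Big(\frac{x+y}2\Big)-1\Big]^2\le\sum_{k,l\ne0}\sum_pq^{(|k|^2+|l|^2+|k+l+2p|^2)/2}\le T.$$

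The Cauchy-Schwarz inequality now gives both assertions about $NG$.

Finally, put $\tau=1/(1+t)\le1/2$. Expanding the square again,

$$\int g_{\sqrt{1+t}\,\lambda}(x-y)\big[\Theta_{\lambda\sqrt{1-\tau}}(x+\tau(y-x))-1\big]^2dy\le V(\tau):=\sum_{k,l\ne0}q^{(1-\tau)(|k|^2+|l|^2)+\tau|k+l|^2}.$$

Here $V(0)=\varepsilon^2$ and $V(1/2)\le T\le9\varepsilon$. The exponents are affine in $\tau$, so Hölder's inequality yields

$$\|NW^t\|^2\le V(\tau)\le V(0)^{1-2\tau}V(1/2)^{2\tau}\le\varepsilon^2(9/\varepsilon)^{2\tau}.\qquad\square$$

Our first theorem compares the two errors for all values of the parameters.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\eta=C\min(1,\varepsilon^{1/5})$, for all $s,n\ge1$, $\lambda>0$ and $f\in C(\mathbb R^s)$,*

$$\|Gf-f\|\le(3+\eta)\|Wf-f\|+(1+\eta)\varepsilon\|f\|,\tag{9}$$

$$\|Wf-f\|\le(3+\eta)\|Gf-f\|+(2+\eta)\varepsilon\|f\|.\tag{10}$$

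*In each dimension the constants $3,1$ in (9) and $3,2$ in (10) are best possible as $\lambda\to\infty$. None can be lowered, even if the other constant in the same inequality is replaced by an arbitrary fixed number.*

**Proof.** Put $E=\|Gf-f\|$ and $D=\|Wf-f\|$, so that $|E-D|\le\|Nf\|$. Since $E\le(2+\varepsilon)\|f\|$ and $D\le2\|f\|$, it suffices to treat $\varepsilon$ below a small absolute constant. For every integer $m\ge1$ we have $\|f-W^mf\|\le mD$ and

$$Nf=N(f-Wf)+NW(f-W^mf)+NW^{m+1}f,\tag{11}$$

$$Nf=N(f-Gf)+NG(f-W^mf)+(NW^{m+1}+GNW^m-WNW^m)f.\tag{12}$$

Take $m=\lceil\varepsilon^{-1/4}\rceil\ge6$. Lemma 1 gives

$$E\le(3+\varepsilon+3m\sqrt\varepsilon)D+(9/\varepsilon)^{1/m}\varepsilon\|f\|,$$

$$D\le(3+\varepsilon)E+3m\sqrt\varepsilon\,D+\big((2+\varepsilon)(9/\varepsilon)^{1/m}+\sqrt\varepsilon\big)\varepsilon\|f\|.$$

As $3m\sqrt\varepsilon\le6\varepsilon^{1/4}$ and $(9/\varepsilon)^{1/m}\le1+C\varepsilon^{1/5}$, (9) and (10) follow.

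For sharpness, take $n=1$ and let $\lambda\to\infty$. The function $f=1$ has $D=0$ and $E=\varepsilon$, which settles the constant 1.

Next fix $b>0$, and let $w(x)=\cos(bx_1/\lambda)$ and $\rho=e^{-b^2/4}$. Then $Ww=\rho w$, and $Gw=\rho w+o(1)$ uniformly by (5). Choose a continuous $\mathbb Z^s$-periodic function $\psi$ with range $[0,1]$, equal to 1 on $\mathbb Z^s$, and supported so near $\mathbb Z^s$ that $\|W\psi\|\le1/\lambda$. For $f=(a/(1-\rho)-2\psi)w$ we have, uniformly,

$$f-Wf=(a-2\psi)w+o(1),\qquad f-Gf=(a+2\rho-2\psi)w+o(1).$$

With $a=1$ we get $(D,E)\to(1,1+2\rho)$. With $a=1-2\rho$ we get $(D,E)\to(1+2\rho,1)$. In both cases $\varepsilon\|f\|\to0$. Letting $b\to0$ settles both constants 3.

Finally, put $\zeta=(b/(2\pi\lambda),0,\dots,0)$ and $\beta_p=q^{|\zeta+p|^2}$. The sum $\sum_p\beta_p$ equals $1+\varepsilon$ at $b=0$ and $e^{-1/4}+o(1)$ at $b=1$. Choose $b\in(0,1)$ for which it equals 1, and let $f=Gw$. By (5), $f=w$ on $\mathbb Z^s$. Hence

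$$E=0,\qquad f(0)=1,\qquad \|f\|\le1+\varepsilon,\qquad Wf(0)=\sum_p\beta_p^2.$$

We have $\beta_0=e^{-b^2/4}>1/2$. Also $\beta_p+\beta_{-p}\ge2\beta_0q^{|p|^2}$, so $\beta_0\le1/(1+\varepsilon)$. Thus

$$D\ge1-\beta_0^2-(1-\beta_0)^2\ge\frac{2\varepsilon}{(1+\varepsilon)^2},$$

which settles the constant 2. $\square$

The last example shows that the smoothing error and the saturation error can cancel completely. We show next that this cannot persist for one fixed function as $n\to\infty$. Let $G^{[K]}$ be the sum (3) restricted to $|k|_\infty\le K$, with $G^{[\infty]}=G$. The Laplacian $\Delta f$ is understood as a distribution, and $\delta_h^2f(x)=f(x+h)-2f(x)+f(x-h)$.

**Lemma 2.** *Fix $f\in C(\mathbb R^s)$. Let $n\to\infty$ along a sequence, let $\lambda>0$ and $K\in[n^2,\infty]$ depend on $n$, and put $R=G^{[K]}f-f$.*

1) *If $\sigma$ stays away from 0 and $R\to0$ pointwise, then $f$ is constant.*

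2) *If $\sigma\to0$ and $\varphi\in C_c^\infty(\mathbb R^s)$, then*

$$n^{-s}\sum_kR(k/n)\varphi(k/n)=\varepsilon\int f\varphi+\frac{\sigma^2}4\int f\Delta\varphi+o(\varepsilon+\sigma^2).$$

3) *If $\sigma\to0$, $\lambda\to\infty$ and $\Delta f\in L^\infty$, then*

$$\max_{|y-x|_\infty\le1/n}|R(y)|=|Wf(x)-f(x)|+\varepsilon|f(x)|+o(\varepsilon+\sigma^2)$$

*locally uniformly in $x$, and uniformly if $K=\infty$.*

**Proof.** 1) Pass to a subsequence with $\sigma\to\sigma_0\in(0,\infty]$. If $\sigma_0=\infty$, then $\|\nabla G^{[K]}f\|=O(1/\sigma)$ by (7), so the pointwise limit $f$ is constant. Otherwise the Riemann sums $G^{[K]}f$ converge to $g_{\sigma_0}*f$. Thus $f=g_{\sqrt j\sigma_0}*f$ for all $j\ge1$, and $\|\nabla f\|=O(j^{-1/2})$. Again $f$ is constant.

In 2) and 3) we may assume $K=\infty$. Indeed, on a fixed compact set the omitted terms have $|nx-k|\ge n^2/2$ for large $n$. By (7) they contribute $O((1+\varepsilon)e^{-n^2/(8\sigma^2)})=o(\varepsilon+\sigma^2)$.

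2) We use the duality argument familiar from saturation theory. Put $\langle u,v\rangle=n^{-s}\sum_ku(k/n)v(k/n)$. Since $g_\lambda$ is even,

$$\langle R,\varphi\rangle=\varepsilon\langle f,\varphi\rangle+\frac12\sum_lg_\lambda(l)\langle f,\delta_{l/n}^2\varphi\rangle.$$

The Riemann sums of the absolute values of the fourth derivatives of $\varphi$, over all shifted grids, are uniformly bounded. Taylor's formula with integral remainder therefore gives

$$\langle f,\delta_h^2\varphi\rangle=\langle f,(h\cdot\nabla)^2\varphi\rangle+O(|h|^4)$$

uniformly in $h$ and $n$. By symmetry and (7),

$$\langle R,\varphi\rangle=\varepsilon\langle f,\varphi\rangle+\tfrac12\mu\sigma^2\langle f,\Delta\varphi\rangle+O((1+\varepsilon)\sigma^4),$$

where $\mu=\sum_l(l_1/\lambda)^2g_\lambda(l)=O(1+\varepsilon)$. It suffices to consider subsequences on which $\lambda\to\infty$ or $\lambda$ is bounded. In the first case $\mu\to1/2$. In the second, $(1+\varepsilon)\sigma^2=o(\varepsilon)$. The assertion follows in both.

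3) The heat equation gives

$$W^tf-f=\frac{\sigma^2}4\int_0^tW^v\Delta f\,dv.\tag{13}$$

Hence $\|W^tf-f\|=O(t\sigma^2)$. Since $\|\nabla W^v\Delta f\|=O(1/(\sigma\sqrt v))$, the function $u=Wf-f$ has Lipschitz constant $O(\sigma)$. In particular $f=Wf-u$ is Lipschitz. With $t=1/\lambda$ and $m=\lambda^2$, write

$$Nf=N(f-W^tf)+NW^t(f-W^{m-t}f)+NW^mf.$$

The first term is $O(\sigma^2/\lambda)$. By Lemma 1, part 1), and (6), the second is $O(e^{-\lambda}\lambda^2\sigma^2)$. For the third, note that $\lambda^2m/(1+m)\ge\lambda^2-1$. Applying the same part of Lemma 1 to $f-f(y)$ gives

$$NW^mf(y)=f(y)(\Theta_\lambda(ny)-1)+O(\varepsilon\lambda\sigma).$$

Here $\varepsilon\lambda\sigma\le\lambda\sqrt\varepsilon\,(\varepsilon+\sigma^2)=o(\varepsilon+\sigma^2)$.

If $|y-x|_\infty\le1/n$, then $u(y)-u(x)=O(\sigma^2/\lambda)$ and $f(y)-f(x)=O(1/n)$. Consequently

$$R(y)=u(x)+f(x)(\Theta_\lambda(ny)-1)+o(\varepsilon+\sigma^2)$$

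uniformly. On this cube, $\Theta_\lambda(ny)-1$ has maximum $\varepsilon$ and, by (6), minimum $-(1+o(1))\varepsilon$. This proves 3). $\square$

**Theorem 2.** *For every $f\in C(\mathbb R^s)$ and $0<\gamma<1$ there is $n_0(f,\gamma)$ such that*

$$\|G^{[K]}f-f\|_{[-n,n]^s}\ge\gamma\,\varepsilon\|f\|\tag{14}$$

*for all $n\ge n_0(f,\gamma)$, $\lambda>0$ and $K\in[n^2,\infty]$. Consequently, for $n\ge n_0(f,1/2)$ and all $\lambda>0$,*

$$\|Gf-f\|\asymp\|Wf-f\|+\varepsilon\|f\|,\tag{15}$$

*with constants independent of $f,n,\lambda$ and $s$.*

**Proof.** Let $\|f\|=1$, and suppose that (14) fails along a sequence with $n\to\infty$. Passing to a subsequence, assume that $\sigma$ converges in $[0,\infty]$ and that $\sigma^2/\varepsilon\to r\in[0,\infty]$.

If $\lambda$ is bounded on a subsequence, then $r=0$. If $\sigma$ does not tend to 0, then $\varepsilon\to0$ and $r=\infty$. Thus $r>0$ forces $\lambda\to\infty$, and $r<\infty$ forces $\sigma\to0$.

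Let $r<\infty$. Part 2) of Lemma 2 gives

$$\Big|\int f\Big(\varphi+\frac r4\Delta\varphi\Big)\Big|\le\gamma\int|\varphi|,\qquad\varphi\in C_c^\infty(\mathbb R^s).$$

For $r=0$ this says $\|f\|\le\gamma$, a contradiction. For $r>0$ it shows that $\Delta f\in L^\infty$. Part 3) then gives $\varepsilon|f(x)|\le\gamma\varepsilon+o(\varepsilon)$ for every $x$, with the same contradiction.

Let $r=\infty$, so that $\varepsilon\to0$. If $\sigma\to0$, part 2) gives $\Delta f=0$, and $f$ is constant by Liouville's theorem. Otherwise $f$ is constant by part 1). So $f=\pm1$. At $y=(1,\dots,1)/(2n)$, positivity of the Gaussian and (6) give

$$|G^{[K]}f(y)-f(y)|\ge1-\Theta_\lambda(ny)=(1+o(1))\varepsilon,$$

again a contradiction. This proves (14), and (15) follows from Theorem 1. $\square$

**Remark 1.** Since $\|G1-1\|=\varepsilon$, inequality (14) is false for $\gamma>1$.

## 3. Approximation on $\mathbb R$ and its compact intervals

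In this section $s=1$. For an interval $J$ put

$$\omega_2(f;t)_J=\sup\{|\delta_h^2f(x)|:\ |h|\le t,\ x\pm h\in J\},$$

and omit $J$ when $J=\mathbb R$. The standard inequality $\omega_2(f;jt)_J\le j^2\omega_2(f;t)_J$, $j\in\mathbb N$, has two consequences. First,

$$\|Wf-f\|\le\frac12\int\omega_2(f;|h|)g_\sigma(h)\,dh\le C\omega_2(f;\sigma).\tag{16}$$

Second, a nonconstant $f\in C(\mathbb R)$ has a nonzero second difference, so there are a bounded interval $J_f$ and $c_f>0$ with

$$\omega_2(f;t)_{J_f}\ge c_ft^2,\qquad0<t\le1.\tag{17}$$

To handle the finite network we localize (10). Put $\|u\|_x=\sup_ye^{-|y-x|/\sigma}|u(y)|$.

**Lemma 3.** *For $f\in C(\mathbb R)$, $x\in\mathbb R$ and $|h|\le\sigma$,*

$$|\delta_h^2f(x)|\le C\|Gf-f\|_x+C\varepsilon\|f\|.$$

**Proof.** Let $u=f-Wf$. We first show that $|\delta_h^2f(x)|\le C\|u\|_x$, by the classical comparison of Fourier multipliers. For this step, rescale to $\sigma=1$.

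The function $-\xi^2/(e^{\xi^2/4}-1)$ is holomorphic for $|\operatorname{Im}\xi|<2\sqrt\pi$ and has Gaussian decay there. Shifting the contour shows that it is the Fourier transform $\int H(y)e^{-i\xi y}dy$ of a function with $|H(y)|\le Ce^{-2|y|}$. We have $H-g_1*H=g_1''$, so $(Wf)''=H*u$. Thus $|u|$ and $|(Wf)''|$ are at most $C\|u\|_x$ on $[x-1,x+1]$. The claim follows from $f=u+Wf$.

It remains to prove that $\|u\|_x\le C\|Gf-f\|_x+C\varepsilon\|f\|$. We may assume that $\varepsilon$ is below a small absolute constant. For $v\in C(\mathbb R)$ we have

$$|v(z)|\le e^{|y-x|/\sigma}e^{|z-y|/\sigma}\|v\|_x.$$

Gaussian integration, (7) and the pointwise bound for $NG$ in Lemma 1 therefore give

$$\|W^jv\|_x\le2e^{j/4}\|v\|_x,\qquad\|Nv\|_x\le C\|v\|_x,\qquad\|NGv\|_x\le C\sqrt\varepsilon\,\|v\|_x.$$

Take $m=\lceil\log(1/\varepsilon)\rceil\ge6$. Then

$$\|f-W^mf\|_x\le\sum_{j=0}^{m-1}\|W^ju\|_x\le C\varepsilon^{-1/4}\|u\|_x.$$

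By Lemma 1, the last term of (12) has supremum norm at most $C\varepsilon\|f\|$. Since $u=(f-Gf)+Nf$, we obtain

$$\|u\|_x\le C\|Gf-f\|_x+C\varepsilon^{1/4}\|u\|_x+C\varepsilon\|f\|.$$

The middle term can be absorbed into the left side. $\square$

We can now replace (2) by estimates from both sides.

**Theorem 3.** *Let $f\in C(\mathbb R)$. There is $n_0$, depending only on $f$, such that the following hold for all $0<\alpha<1$ and $d>0$, with $\lambda=dn^\alpha$ and $\sigma=dn^{\alpha-1}$.*

1) *For every $n\ge1$,*

$$\|G^1_{n,d}f-f\|_{[-n,n]}\le C\Big(\omega_2(f;\sigma)+\big(\varepsilon+e^{-1/d^2}\big)\|f\|\Big).$$

2) *If $n\ge n_0$ and $\sigma\le1$, then, with $J_n=[-n+\sqrt n,\,n-\sqrt n]$,*

$$\|G^1_{n,d}f-f\|_{[-n,n]}\ge c\big(\omega_2(f;\sigma)_{J_n}+\varepsilon\|f\|\big).$$

3) *If $n\ge n_0$, then*

$$\|G_{n,\lambda}f-f\|\asymp\omega_2(f;\sigma)+\varepsilon\|f\|.$$

**Proof.** 1) For $|x|\le n$, the terms of (3) omitted in (1) have $|nx-k|>n^\alpha$. Their weights add up to at most

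$$2\sum_{j\ge0}g_\lambda(n^\alpha+j)\le2(1+\varepsilon)e^{-1/d^2}.$$

Now apply (9) and (16).

2) Let $E_n$ be the left side and $K=\lfloor n^2+n^\alpha\rfloor$. Multiply $f$ by a continuous cutoff with values in $[0,1]$ that equals 1 for $|x|\le K/n$ and 0 for $|x|\ge(K+1)/n$. The resulting function $\tilde f$ satisfies $G\tilde f=G^1_{n,d}f$, and $\tilde f=f$ on $[-n,n]$. For $x\in J_n$,

$$\|G\tilde f-\tilde f\|_x\le E_n+(2+\varepsilon)e^{-\sqrt n/\sigma}\|f\|.$$

Since $e^{-\sqrt n/\sigma}\le2\sigma^2/n$, Lemma 3 gives

$$\omega_2(f;\sigma)_{J_n}\le C\big(E_n+\varepsilon\|f\|\big)+C\sigma^2\|f\|/n.$$

If $f$ is nonconstant, (17) lets us absorb the last term once $n$ exceeds a bound depending only on $f$. If $f$ is constant, the left side is zero. Finally, $\varepsilon\|f\|\le2E_n$ for $n\ge n_0(f,1/2)$ by (14).

3) The upper bound follows from (9) and (16), and the lower bound from Lemma 3 and (14). $\square$

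**Remark 2.** Part 1) contains (2) up to an absolute factor. To see this, first continue $f$ by constants outside $[-n-1,n+1]$. Comparison with an integral gives $\varepsilon\le1/(\sqrt\pi\lambda)$, and $e^{-1/d^2}\le Cde^{-1/(4d^2)}$. Also $\omega_2(f;\sigma)$ is at most $2\omega(f;n^{\alpha-1})$ if $d\le1$, and at most $4\|f\|\le Cde^{-1/(4d^2)}\|f\|$ if $d>1$.

For fixed $\alpha$ and $d=n^{-\alpha/2}$, the bound in [8] is $2\omega(f;n^{\alpha-1})+12n^{-\alpha/2}\|f\|$. By Theorem 3 and (17), for nonconstant $f$ and large $n$ we have instead

$$c\,\omega_2(f;n^{\alpha/2-1})_{J_n}\le\|G^1_{n,d}f-f\|_{[-n,n]}\le C\,\omega_2(f;n^{\alpha/2-1}).$$

The two moduli coincide for large $n$ if, for example, $f$ is periodic or has compact support.

An estimate valid for every $n$ must vanish on the fixed functions of $G$. These are governed by the symbol

$$a(\xi)=\sum_lg_\lambda(l)e^{il\xi}=\sum_pe^{-\lambda^2(\xi+2\pi p)^2/4}.$$

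**Lemma 4.** *Let $\lambda\ge1$. The equation $a(\kappa)=1$ has exactly one root in $[0,\pi]$, and $0<\kappa<1/\lambda$. The Fourier coefficients of*

$$M(\xi)=\frac{2(\cos\xi-\cos\kappa)\,a(\xi)}{a(\xi)-1}$$

*satisfy $\sum_k|M_k|\le C\lambda^{-2}$.*

**Proof.** With $\rho=e^{-1/\lambda^2}$, Jacobi's triple product identity reads

$$\sqrt\pi\lambda\,a(\xi)=\prod_{j\ge1}(1-\rho^{2j})(1+2\rho^{2j-1}\cos\xi+\rho^{4j-2}).$$

Each factor is a positive increasing affine function of $\cos\xi$. Hence $a$ is a strictly increasing convex function of $\cos\xi$. Moreover $a(0)>1$ and

$$a(1/\lambda)\le e^{-1/4}+2\sum_{p\ge1}e^{-(2\pi p-1)^2/4}<\frac45.$$

This proves the assertion about $\kappa$. Put

$$P(\xi)=\frac{a(\xi)-1}{2(\cos\xi-\cos\kappa)}=\sum_{l\ge1}g_\lambda(l)\frac{\cos l\xi-\cos l\kappa}{\cos\xi-\cos\kappa}.$$

By convexity, $P$ is nonincreasing on $[0,\pi]$. On $[1/\lambda,\pi]$ we have $P(\xi)\ge1/(5\xi^2)$. Thus

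$$0<1/P(\xi)\le5\lambda^{-2}(1+\lambda^2\xi^2),\qquad|\xi|\le\pi.$$

The $l$-th quotient in the series for $P$ is a trigonometric polynomial of degree $l-1$. As a divided difference of a Chebyshev polynomial, it is bounded by $l^2$. Bernstein's inequality and (7) give $|P'|\le C\lambda^3$.

The second series for $a$ gives $|a|+|a'|/\lambda\le Ce^{-\lambda^2\xi^2/8}$ on $[-\pi,\pi]$. Therefore $M=a/P$ satisfies

$$|M|+|M'|/\lambda\le C\lambda^{-2}e^{-\lambda^2\xi^2/16}$$

there. By the Cauchy-Schwarz inequality and Parseval's identity,

$$\sum_k|M_k|\le\Big(\sum_k\frac1{1+k^2/\lambda^2}\Big)^{1/2}\Big(\sum_k(1+k^2/\lambda^2)|M_k|^2\Big)^{1/2}\le C\lambda^{1/2}\lambda^{-5/2}.\qquad\square$$

Let $\mathcal V$ be the two-dimensional space of functions

$$v(x)=\sum_k(A\cos\kappa k+B\sin\kappa k)\,g_\lambda(nx-k),\qquad A,B\in\mathbb R.$$

Since $a(\kappa)=1$, we have $v(k/n)=A\cos\kappa k+B\sin\kappa k$, and so $Gv=v$. Define

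$$\Omega(f)=\sup_{x\in\mathbb R}\ \min_{v\in\mathcal V}\|f-v\|_{[x-2\sigma,\,x+2\sigma]}.$$

If $\mathcal V$ were the space of affine functions, this quantity would be equivalent to $\omega_2(f;\sigma)$ by Whitney's theorem.

**Theorem 4.** *For all $n\ge1$, $\lambda\ge1$ and $f\in C(\mathbb R)$,*

$$\|G_{n,\lambda}f-f\|\asymp\Omega(f).$$

**Proof.** Take $n=1$ and fix $x$.

For the upper bound, choose $v_j\in\mathcal V$ with $|f-v_j|\le\Omega(f)$ on

$$I_j=[x+(2j-2)\lambda,\ x+(2j+2)\lambda],\qquad j\in\mathbb Z.$$

The interval $I_j\cap I_{j+1}$ contains integers $l$ and $l+L$, where $L=\lfloor\lambda\rfloor$. At both, $w=v_{j+1}-v_j$ is bounded by $2\Omega(f)$. For every integer $k$,

$$w(k)=\frac{w(l)\sin\kappa(l+L-k)+w(l+L)\sin\kappa(k-l)}{\sin\kappa L}.$$

Since $0<\kappa L<1$, we have $\sin\kappa L\ge\kappa\lambda/4$. Hence $|w(k)|\le C\Omega(f)(1+|k-l|/\lambda)$. Summing along the intervals between $x$ and $k$ gives

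$$|f(k)-v_0(k)|\le C\Omega(f)(1+|k-x|/\lambda)^2.$$

By $Gv_0=v_0$ and (7),

$$|Gf(x)-f(x)|\le|G(f-v_0)(x)|+|f(x)-v_0(x)|\le C\Omega(f).$$

For the lower bound, put $E=\|Gf-f\|$ and $b_k=Gf(k)$. The identity $2(\cos\xi-\cos\kappa)a=M(a-1)$ between absolutely convergent Fourier series gives

$$b_{k+1}-2b_k\cos\kappa+b_{k-1}=\sum_jM_j\big(b_{k-j}-f(k-j)\big).$$

By Lemma 4, the right side is at most $CE\lambda^{-2}$ in absolute value.

Let $l=\lfloor x\rfloor$, and choose $v\in\mathcal V$ with $v(l)=b_l$ and $v(l+1)=b_{l+1}$. The values $v(k)$ solve the homogeneous recurrence. Its fundamental solution $\sin(j\kappa)/\sin\kappa$ is bounded by $|j|$, so $|b_k-v(k)|\le CE(k-l)^2/\lambda^2$. Consequently

$$|f(k)-v(k)|\le CE(1+|k-x|/\lambda)^2.$$

For $|y-x|\le2\lambda$, (7) now gives $|f(y)-v(y)|\le E+|G(f-v)(y)|\le CE$. $\square$

## 4. Examples and discussions

Since the lower bounds are uniform in $\lambda$, they show how much can be gained by tuning the width.

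**Corollary 1.** *Let $f\in C(\mathbb R^s)$, and let $K=\infty$ or $K=\lfloor n^2+n^\alpha\rfloor$ with fixed $0<\alpha<1$. Then*

$$\lim_{n\to\infty}\frac{n^2}{\log n}\,\inf_{\lambda>0}\|G^{[K]}f-f\|_{[-n,n]^s}=\frac{\|\Delta f\|_{L^\infty}}{2\pi^2},$$

*where the right side is $+\infty$ if $\Delta f\notin L^\infty$.*

**Proof.** If $\Delta f\in L^\infty$, take $\pi^2\lambda^2=2\log n$. Then $\varepsilon=o(\sigma^2)$. By (7), truncation contributes $O(e^{-n^{2\alpha}/(2\lambda^2)})=o(\sigma^2)$. Part 3) of Lemma 2 and (13) bound the error by $(\|\Delta f\|_{L^\infty}/4+o(1))\sigma^2$. This gives the required upper limit.

For the lower limit we may assume that $f$ is nonconstant. Suppose the error is at most $An^{-2}\log n$ along some sequence of pairs $(n,\lambda)$ with $n\to\infty$. By (14), $2q\le\varepsilon=O(n^{-2}\log n)$, so $\pi^2\lambda^2\ge(2-o(1))\log n$. Thus $\varepsilon=O(\sigma^2)$, and the error is at most $(\pi^2A/2+o(1))\sigma^2$.

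The three parts of Lemma 2 give, in turn, $\sigma\to0$, $\Delta f\in L^\infty$, and

$$|Wf-f|\le(\pi^2A/2+o(1))\sigma^2$$

locally uniformly. Since $4(Wf-f)/\sigma^2\to\Delta f$ as distributions, $\|\Delta f\|_{L^\infty}\le2\pi^2A$. $\square$

**Example 1.** For $f(x)=\sin x$, the least error of (1) over all $d$ is asymptotic to $\log n/(2\pi^2n^2)$. It is asymptotically attained at $d=\sqrt{2\log n}/(\pi n^\alpha)$.

**Example 2.** For $f(x)=|\sin x|$ we have $\omega_2(f;t)\asymp\min(t,1)$. By Theorem 3, $\|G_{n,\lambda}f-f\|\asymp\min(\lambda/n,1)+\varepsilon(\lambda)$ for large $n$ and all $\lambda$. The least error therefore has exact order $\sqrt{\log n}/n$. In both examples, (2) gives no rate better than $n^{-1/2}$.

**Remark 3.** For the finite network, the two bounds in Theorem 3 differ by the interval on which the modulus is taken and by the truncation term. Some truncation term is necessary, since for fixed $d$ and $\alpha$,

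$$1-G^1_{n,d}1(n)\to\frac1{\sqrt\pi}\int_{1/d}^\infty e^{-t^2}dt.$$

**Remark 4.** The proof of Theorem 2 gives no explicit value of $n_0$. Theorems 1 and 4 and part 1) of Theorem 3 involve no threshold.

**Remark 5.** The lower bounds concern networks whose coefficients are the samples of $f$. Other coefficients, such as those of cardinal Gaussian interpolation [13], give higher orders for smoother functions.
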